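# DEPTH SEPARATION ON THE SPHERE IN $L_p$, DOWN TO $p=1$

Claude

*Autonomous unpublished manuscript*

Daniely [3] proved that a small depth 2 network cannot approximate $f(\langle x,y\rangle)$ in mean square unless $f$ is close to a polynomial of low degree. De la Salle [4] sharpened the bound and removed the hypothesis on the weights. This note proves the theorem in every $L_p$, $1\le p<\infty$, for arbitrary weights and any locally bounded Borel activation.

The admissible width depends on $p$. Up to factors polynomial in the degree $n$ and the dimension $d$, its exponent is optimal for $p\ge2$, and it is optimal for every $p$ when $n\to\infty$ with $n=o(d)$. In the remaining cases the exponent is optimal within a factor 2.

## 1. Daniely's theorem in $L_p$

Let $\mathbf S=\mathbf S^{d-1}$ carry its uniform probability measure, and let $\mu_d=c_d(1-t^2)^{(d-3)/2}dt$ be the law of $\langle x,y\rangle$. Throughout, $d\ge6$ and functions are real. A depth 2 network of width $r$ is a function on $\mathbf S\times\mathbf S$ of the form
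$$G(x,y)=c_0+\sum_{j=1}^r c_j\,\sigma(\langle a_j,x\rangle+\langle a'_j,y\rangle+b_j),$$
where $\sigma$ is Borel and locally bounded, and the parameters are arbitrary. Put $N_{d,n}=\frac{(2n+d-2)(n+d-3)!}{n!(d-2)!}$ and, with the indexing of [3],
$$A_{d,n}(f)_p=\min\{\|f-Q\|_{L_p(\mu_d)} : Q\text{ a polynomial of degree}<n\}.$$
For $F(x,y)=f(\langle x,y\rangle)$ and $r\le N_{d,n}$, the theorem of [4] gives
$$\|F-G\|_2\ge A_{d,n}(f)_2\sqrt{1-r/N_{d,n}}.\tag{1}$$

Below, $c,C$ are positive absolute constants, and subscripts indicate dependence on parameters.

**Theorem 1.1.** *Let $1\le p<\infty$, $f\in L_p(\mu_d)$, $F(x,y)=f(\langle x,y\rangle)$, $n\ge1$ and $0<\varepsilon<1$. Every depth 2 network $G$ of width $r$ satisfies*
$$\|F-G\|_{L_p(\mathbf S\times\mathbf S)}\ge(1-\varepsilon)A_{d,n}(f)_p$$
*in each of the following cases, where $p^*=\max(p,\frac p{p-1})$.*

*(a) $1\le p\le2$ and $r\le c\,\varepsilon^8(n+d)^{-10}N_{d,n}^{p/2}$.*

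*(b) $1\le p\le 2$, $n\le d$ and $r\le \varepsilon^8d^{-10}\big(c/\log(ed/n)\big)^nN_{d,n}$.*

*(c) $p\ge2$, $d\ge2p+2$ and $r\le c\,\varepsilon^2(n+d)^{-2}N_{d,n}^{2/p}$.*

*(d) $p>1$, $n\le c_pd$ and $r\le c\,\varepsilon^2(p^*-1)^{-n}N_{d,n}$.*

Daniely's example is $f(t)=\sin(\pi d^3t)$. For this $f$, ReLU networks of depth 3 and width $O(d^5/\varepsilon)$ approximate $F$ uniformly within $\varepsilon$ [3]. At depth 2, even the mean absolute error stays as large as that of the zero function.

**Corollary 1.2.** *Let $F(x,y)=\sin(\pi d^3\langle x,y\rangle)$ and fix $\gamma>0$. As $d\to\infty$, we have $\|F\|_1\to2/\pi$, and $\|F-G\|_1\ge2/\pi-o(1)$ uniformly over depth 2 networks of width at most $d^{(1-\gamma)d}$.*

The following upper bounds show how little room the theorem leaves.

**Proposition 1.3.** *Let $p,f,F,n,\varepsilon$ be as in Theorem 1.1.*

*(i) Suppose that on some open interval $\sigma$ is $C^\infty$ and is not a polynomial. Then $\inf_G\|F-G\|_p\le A_{d,n+1}(f)_p$, where $G$ ranges over networks with activation $\sigma$ and width*
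$$\binom{n+d+1}{n}\le\Big(1+\frac n{d-1}\Big)^3N_{d,n}.$$

*(ii) If $n\le d$, some ReLU network of width at most $C_p^n\varepsilon^{-2}N_{d,n}$ satisfies $\|F-G\|_p\le A_{d,n+1}(f)_p+\varepsilon\|f\|_p$.*

Here is how these statements compare.

- Fix $p$ and $\varepsilon$, and let $n\to\infty$ with $n=o(d)$. Cases (b) and (d) allow the width $N_{d,n}^{1-o(1)}$, while Proposition 1.3 uses $N_{d,n}^{1+o(1)}$. So in every $L_p$, including $L_1$, degree $n$ becomes accessible at width $N_{d,n}^{1+o(1)}$. For fixed $n$ and $p>1$, this happens at width of exact order $d^n$.
- The exponent $2/p$ in (c) cannot be increased (Remark 3.1).
- At $p=2$, inequality (1) is more precise than Theorem 1.1. By Proposition 1.3(i), its threshold is optimal up to the factor $(1+\frac n{d-1})^3$.
- For $p<2$ and $n\gtrsim d$, the best exponent lies between $p/2$ and $1$. I have not determined it.

The main difficulty is $p<2$, and especially $p=1$. For bounded weights, an $L_1$ bound can be obtained from Daniely's estimate of the correlation with one neuron. With unrestricted weights, $G$ may be enormous on a small set, and then (1) says nothing about the $L_1$ error. The linear algebra behind (1) also fails. Malykhin [10] showed that for $p<2$ the first $N$ Walsh functions are within $o(1)$ in $L_p$ of a space of dimension $N^{1-c_p}$.

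The separations with unrestricted weights of Eldan and Shamir [5], Safran [15] and Zhu and Ren [17] are stated in mean square. So are the Gaussian version of Daniely's theorem [1] and the comparison of ridge and polynomial approximation of radial functions in fixed dimension in [8]. Telgarsky's separation [16] holds in $L_1$, but concerns growing depth and semialgebraic gates.

The proof starts from the rank observation of [4] and uses Lewis's change of density [9]. Lower bounds for low-dimensional approximation of bounded orthonormal systems appear in [11]. The first half of Lemma 2.2 is an estimate of that kind, and I claim no novelty for it. The additional work is needed because $r$ directions carry an infinite-dimensional space of ridge functions, because $f$ has no regularity, and because the loss must be small relative to $A_{d,n}(f)_p$ rather than $\|f\|_p$.

### 1.1. Background on spherical harmonics

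See [2] for the standard facts below. Write $N_k=N_{d,k}$. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, which has dimension $N_k$. The orthogonal projection $P_k$ onto it has kernel $N_kZ_k(\langle x,y\rangle)$. Here $Z_k$ is the orthogonal polynomial of degree $k$ for $\mu_d$ with $Z_k(1)=1$, and $\|Z_k\|_2=N_k^{-1/2}$.

For a function $H$ on $\mathbf S\times \mathbf S$, write $H_y=H(\cdot,y)$, let $T_H$ be the operator with kernel $H$, and put
$$\|H\|_{p,2}=\Big(\int\|H_y\|_p^2\,dy\Big)^{1/2}.$$
For $g\in L_1(\mu_d)$, put $[g](x,y)=g(\langle x,y\rangle)$ and $\hat g(k)=\int gZ_k\,d\mu_d$. The Funk–Hecke formula says that $T_{[g]}$ acts on $\mathcal H_k$ by $\hat g(k)$, and that $P_k[g]_u=\hat g(k)N_k[Z_k]_u$. Also $\|g\|_2^2=\sum_kN_k\hat g(k)^2$.

For $Y\in\mathcal H_k$ and $2\le s<\infty$,
$$\|Y\|_s\le\min\big((s-1)^{k/2},\,N_k^{1/2-1/s}\big)\|Y\|_2.\tag{2}$$
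The second bound follows from $\|Y\|_\infty\le\sqrt{N_k}\|Y\|_2$. The first is Nelson's inequality [12] for the $k$-th Gaussian chaos, which contains the homogeneous extension of $Y$. It passes to the sphere in polar coordinates, because the $L_s$ norm of the radial factor is at least its $L_2$ norm. By duality, the constant in (2) also bounds $P_k:L_{s'}\to L_2$, where $s'=s/(s-1)$.

From $\binom{k+d-2}k\le N_k\le\binom{k+d-1}k$ and $N_1=d$ we get
$$N_k\ge(d/k)^k\quad(k\ge1),\qquad N_k\le(2ed/k)^k\quad(1\le k\le d).\tag{3}$$
Finally, $N_k$ is a constant times a product of $d-2$ factors $k+a$ with $0<a\le d$. Hence
$$N_k/(k+d)^{d-2}\text{ is nondecreasing in }k.\tag{4}$$

### 1.2. Reduction to a rank condition

Say that a bounded Borel function $G$ on $\mathbf S\times\mathbf S$ has *harmonic rank at most $w$*, where $w\ge1$, if there are subspaces $V_k\subset\mathcal H_k$ of dimension at most $w$ with $P_kG_y\in V_k$ for all $k$ and $y$. We always take $V_0=\mathcal H_0$.

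As observed in [4], a network of width $r$ has harmonic rank at most $r$. Indeed, for fixed $y$ the $j$-th neuron is a function of $\langle u_j,x\rangle$, where $u_j\in\mathbf S$ does not depend on $y$. We can therefore take $V_k=\operatorname{span}_j[Z_k]_{u_j}$.

Doubling the rank gives square integrability of the error in one of the two variables.

**Lemma 1.4.** *Let $G$ be a network of width $r$ and put $\Delta=\|F-G\|_p$. There is $G'$ of harmonic rank at most $2r$ with $\|F-G'\|_p\le\Delta$ and $\|F-G'\|_{p,2}\le\Delta$.*

*Proof.* Let $a(y)=\|F_y-G_y\|_p$. The average of $\int a(y)a(Uy)\,dy$ over $U\in\mathrm{SO}(d)$ is $(\int a)^2\le\Delta^2$. Fix $U$ for which the integral is at most $\Delta^2$.

Set $G'(x,y)=G(x,y)$ if $a(y)\le a(Uy)$, and $G'(x,y)=G(Ux,Uy)$ otherwise. Its harmonic rank is at most $2r$. Since $F$ is rotation invariant, $\|F_y-G'_y\|_p=\min(a(y),a(Uy))$. This is at most $a(y)$ and at most $\sqrt{a(y)a(Uy)}$. □

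Given $n$ and $p$, let $\Gamma_k$ denote either one of the two families
$$\Gamma_k(K)=K^{1/p},\qquad\qquad\Gamma_k(K)=15^n\inf_{s\ge2}\,(s-1)^{k/2}K^{1/2+1/s}.\tag{5}$$
Both satisfy $\Gamma_k(bK)\le b\,\Gamma_k(K)$ for $b\ge1$. The following estimate is the main step, and is proved in Section 2.

**Proposition 1.5.** *Let $1\le p\le2$ and $0<\delta<1$. Suppose that $G$ has harmonic rank at most $w$ and that $\|F-G\|_p,\ \|F-G\|_{p,2}\le\Delta$. For either family in (5), put*
$$\eta=\frac{2^{10}d^3}{\delta^3}\sup_{k\ge n}\frac{(k+d)^2\,\Gamma_k(w)}{\sqrt{N_k}}.$$
*If $\eta\le\delta$, then $\Delta\ge(1-7\delta)A_{d,n}(f)_p$.*

### 1.3. Proof of Theorem 1.1

Let $\Delta$ be the error of the given network. Replace $G$ by the function from Lemma 1.4, and put $w=2r$ and $\delta=\varepsilon/7$.

*Case (a).* Use the first family in (5). By (4) and $d\ge6$, the sequence $(k+d)^2/\sqrt{N_k}$ is nonincreasing. So
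$$\eta\le2^{10}\delta^{-3}(n+d)^5w^{1/p}N_n^{-1/2}.$$
This is at most $\delta$ when $w\le(2^{-10}\delta^4(n+d)^{-5})^2N_n^{p/2}$.

*Case (b).* Use the second family. Put $\beta=d/n$ and $\ell=\log(e\beta)$, so that $1\le\ell\le\beta$, and put $\lambda=(10^{-4}\delta^4d^{-5})^2$. For $c$ small enough, the hypothesis and (3) give
$$w\le\lambda\,(10^{-4}\beta/\ell)^n.$$

For $n\le k\le2n$, take $s=\ell+1$. Then $w^{2/s}\le\beta^{2n/s}\le e^{2n}$ and $N_k\ge(\beta/2)^k$, so
$$\Gamma_k(w)^2/N_k\le(225e^2)^n\,w\,(2\ell/\beta)^k\le w\,(900e^2\ell/\beta)^n\le\lambda.$$
For $k\ge2n$, take $s=2$. By monotonicity,
$$(k+d)^2\Gamma_k(w)/\sqrt{N_k}\le9d^2\,15^nw/\sqrt{N_{2n}}\le9d^2w(30/\beta)^n\le9d^2\lambda.$$
Thus $\eta\le9\cdot2^{10}d^5\delta^{-3}\sqrt\lambda\le\delta$.

*Cases (c) and (d).* These do not need Proposition 1.5. Put $s=p^*$ and
$$\Sigma=\sum_{k\ge n}\Sigma_k,\qquad \Sigma_k=\min\big((s-1)^{k/2}N_k^{-1/2},\,N_k^{-1/s}\big).$$
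We first show that the conclusion holds if $3\sqrt w\,\Sigma\le\varepsilon$. Since $\Sigma\ge N_n^{-1/2}$, this assumption implies $w\le N_k/2$ for all $k\ge n$.

Let $[g]$ be the conditional expectation of $G$ given $\langle x,y\rangle$. Then $\|f-g\|_p\le\Delta$ and $N_k\hat g(k)=\operatorname{tr}(P_kT_G)$. Let $k\ge n$ and $B_k=\hat f(k)P_k-P_kT_G$. The kernel of $B_k$ is $P_k(F_y-G_y)(x)$, so
$$\|B_k\|_{HS}\le\|P_k\|_{p\to2}\,\Delta.$$
The operator $P_kT_G$ has rank at most $w$, so it vanishes on at least $N_k/2$ orthonormal vectors of $\mathcal H_k$. As in [4, Lemma 1.4], this gives $\|\hat f(k)P_k\|_{HS}\le\sqrt2\|B_k\|_{HS}$. Therefore
$$N_k|\hat g(k)|\le\sqrt w\,\|P_kT_G\|_{HS}\le3\sqrt w\,\|P_k\|_{p\to2}\,\Delta.$$

We have $\|P_k\|_{p\to2}\|Z_k\|_p\le\Sigma_k$: apply (2) to the first factor if $p\le2$, and to the second if $p\ge2$. Summing the expansion $g=\sum_k N_k\hat g(k)Z_k$ over $k\ge n$ gives $A_{d,n}(g)_p\le\varepsilon\Delta$. Hence $A_{d,n}(f)_p\le(1+\varepsilon)\Delta$, as required.

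It remains to bound $\Sigma$. In both cases $d\ge2s+2$, provided $c_p$ is small enough. So (4) gives
$$\sum_{k\ge l}N_k^{-1/s}\le N_l^{-1/s}\sum_{k\ge l}\Big(\frac{l+d}{k+d}\Big)^2\le(1+l+d)N_l^{-1/s}.$$
Taking $l=n$ proves (c).

For (d), take $l=\lceil4s\rceil n$, and choose $c_p$ so that $(d-2)/l\ge4s$ and $d/l\ge\sqrt{2e\beta}$, where again $\beta=d/n$. For $k<l$ we have $N_{k+1}/N_k\ge(d-2)/(k+1)\ge4s$. The terms with $n\le k<l$ therefore sum to at most $2(s-1)^{n/2}N_n^{-1/2}$. By (3),
$$N_l^{1/s}\ge(d/l)^{4n}\ge(2e\beta)^{2n}\ge2d\,N_n,$$
so the remaining terms sum to at most $1/N_n$. Thus $\Sigma\le3(s-1)^{n/2}N_n^{-1/2}$, which proves (d). □

### 1.4. Proof of Corollary 1.2

We use Bernstein's inequality: a trigonometric polynomial $\tau$ of degree at most $m$ satisfies $\|\tau'\|_s\le m\|\tau\|_s$ for $1\le s\le\infty$ [18, Ch. X].

Let $f(t)=\sin(\pi d^3t)$. The density of $\mu_d$ has total variation $O(\sqrt d)$, and $|f|-2/\pi$ has a primitive of size $O(d^{-3})$. Hence $\|f\|_1\to2/\pi$.

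Take $n=\lfloor d^3/\log d\rfloor$. Let $Q$ attain $A_{d,n}(f)_1$, so that $\|Q\|_1\le2$. Put $\psi=\operatorname{sign}(f)1_{[-1/2,1/2]}$ and $\tau(\vartheta)=c_dQ(\cos\vartheta)\sin^{d-2}\vartheta$. The function $\psi(\cos\vartheta)$ has a primitive of size $O(d^{-3})$ on $[0,\pi]$. The trigonometric polynomial $\tau$ is even or odd, vanishes at $0$ and $\pi$, and has degree less than $n+d$. Integrating by parts,
$$\Big|\int Q\psi\,d\mu_d\Big|\le Cd^{-3}\int_0^\pi|\tau'|\le Cd^{-3}(n+d)\|Q\|_1=o(1).$$
Since $\mu_d([-\frac12,\frac12])\to1$, it follows that $A_{d,n}(f)_1\ge\int(f-Q)\psi\,d\mu_d=2/\pi-o(1)$. Finally $N_n\ge(n/d)^{d-2}=d^{(2-o(1))d}$, so case (a) applies with $\varepsilon=1/d$ for large $d$. □

## 2. Change of density and smoothing on the sphere

In this section $1\le p\le2$, and $q\in[2,\infty]$ is the conjugate exponent.

### 2.1. Finite-dimensional spaces

The first lemma is a form of Lewis's change of density [9]. Its proof is short, so it is included.

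**Lemma 2.1.** *Let $W$ be a $D$-dimensional space of continuous functions on $\mathbf S$ containing the constants, and let $K\ge D$. There are a Borel set $X\subset\mathbf S$ of measure at least $1-D/K$ and a bounded projection $\Pi$ of $L_p(\mathbf S)$ onto $W$ such that*
$$\|1_X\Pi h\|_2\le K^{1/p-1/2}\|h\|_p\qquad(h\in L_p).$$

*Proof.* Among bases $v_1,\dots,v_D$ of $W$ for which $\rho=(\sum v_i^2)^{1/2}$ satisfies $\int\rho^p=D$, choose one of maximal determinant with respect to a fixed basis. The function $\rho$ is continuous and positive. Lagrange's condition for the perturbations $v_i\mapsto v_i+tv_j$ says that the matrix $(\int v_iv_j\rho^{p-2})_{i,j}$ is scalar. Its trace is $D$, so it is the identity. Define
$$\Pi h=\sum_i\Big(\int hv_i\rho^{p-2}\Big)v_i,\qquad X=\{\rho^p\le K\}.$$
Markov's inequality gives the bound on the measure of $X$.

Let $v=\sum a_iv_i$ with $\sum a_i^2=1$. Then $|v|\le\rho$ and $\int v^2\rho^{p-2}=1$. It follows that $\|v\rho^{p-2}\|_q\le1$. This is immediate for $p=1$, and for $p>1$ we have $|v\rho^{p-2}|^q=|v/\rho|^q\rho^p\le v^2\rho^{p-2}$. By Hölder's inequality, the coefficient vector of $\Pi h$ has Euclidean norm at most $\|h\|_p$. The lemma follows because $\int_Xv^2\le K^{(2-p)/p}$ for every $v$ as above. □

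**Lemma 2.2.** *Let $W,K,X$ be as in Lemma 2.1, and let $\theta$ be measurable with $0\le\theta\le1_X$. Let $H=G-[Q]$, where $G$ is bounded, $G_y\in W$ for all $y$, and $Q$ is a polynomial of degree less than $n$. Let $\varphi$ be a polynomial with $\hat\varphi(k)=0$ for $k<n$. Then, for either family in (5),*
$$\Big|\iint\theta(x)H(x,y)\varphi(\langle x,y\rangle)\,dx\,dy\Big|\le\|H\|_{p,2}\Big(\sum_k\hat\varphi(k)^2\,\Gamma_k(K)^2\Big)^{1/2}.$$

*Proof.* Call the integral $I$. Suppose that $H'_y\in W$ for all $y$ and that $\psi$ is a polynomial. The functions $h_y=T_{[\psi]}(\theta H'_y)$ lie in a space of polynomials of dimension at most $D$. If $(e_i)$ is an orthonormal basis of that space, then $|h_y(y)|\le\|h_y\|_2(\sum_i e_i(y)^2)^{1/2}$. By Cauchy–Schwarz,
$$\Big|\iint\theta H'[\psi]\Big|=\Big|\int h_y(y)\,dy\Big|\le\sqrt K\Big(\int\sum_k\hat\psi(k)^2\|P_k(\theta H'_y)\|_2^2\,dy\Big)^{1/2}.\tag{6}$$

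*First family.* Take $H'_y=\Pi H_y$ and $\psi=\varphi$. For fixed $x$, the difference $(H'-H)(x,y)=([Q]_y-\Pi[Q]_y)(x)$ is a polynomial of degree less than $n$ in $y$. It is therefore orthogonal to $\varphi(\langle x,\cdot\rangle)$, and the left side of (6) is $|I|$. Lemma 2.1 gives $\|\theta H'_y\|_2\le K^{1/p-1/2}\|H_y\|_p$, which proves the claim.

*Second family.* This time we remove $[Q]$ by acting on the variable $y$. Let $\mathcal M=\sum_ke^{-k/n}P_k$ be the Poisson operator, whose kernel is a symmetric probability density. Put
$$R=\prod_{k=0}^{n-1}(\mathcal M-e^{-k/n}).$$
The operator $R$ kills polynomials of degree less than $n$. On $\mathcal H_l$ with $l\ge n$, it acts by a scalar $R_l$ with
$$|R_l|\ge\prod_{k<n}(e^{-k/n}-e^{-1})\ge\prod_{k<n}\frac{n-k}{en}\ge e^{-2n}.$$

Let $H'$ be obtained by applying $R$ to $H$ in the variable $y$. Then $H'_y\in W$, and Minkowski's inequality gives $\|H'\|_{p,2}\le2^n\|H\|_{p,2}$. Define $\psi$ by $\hat\psi(l)=\hat\varphi(l)/R_l$ for $l\ge n$, and $\hat\psi(l)=0$ otherwise. Since $R$ is self-adjoint, the left side of (6) is again $|I|$.

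For $v\in W$ we have $\|\theta v\|_1\le\|v\|_p$ and $\|\theta v\|_2\le K^{1/2}\|v\|_p$. Hölder's inequality gives $\|\theta v\|_{s'}\le K^{1/s}\|v\|_p$ for every $s\ge2$. By (2),
$$\|P_k(\theta v)\|_2\le(s-1)^{k/2}K^{1/s}\|v\|_p.$$
(This is the usual derivation of a level-$k$ inequality from hypercontractivity.) Insert this bound in (6) and use $2e^2<15$. □

### 2.2. Smoothing

Let $t_m$ be the largest zero of $Z_m$. Let $\kappa_m$ be the multiple of $(Z_m(t)/(t-t_m))^2$ with $\int\kappa_m\,d\mu_d=1$, and put $J_m=T_{[\kappa_m]}$. Such kernels go back to Newman and Shapiro [13].

The operator $J_m$ is self-adjoint, preserves positivity, constants and integrals, and is a contraction on every $L_s$. Its range consists of polynomials of degree less than $2m$. It also acts as a contraction on $L_s(\mu_d)$, through $[J_mg]_y=J_m[g]_y$. Note that $\kappa_1=1$.

**Lemma 2.3.** *(i) For all $k\ge0$ and $m\ge1$, we have $0\le1-\hat\kappa_m(k)\le d(k+d)^2/m^2$.*

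*(ii) If $h$ is a polynomial of degree at most $2l$ on $\mathbf S$, $|\theta|\le1$ and $1\le s\le\infty$, then*
$$\|J_m(\theta h)-(J_m\theta)h\|_s\le\frac{\pi dl}m\|h\|_s.$$

*Proof.* Since $Z_m$ is orthogonal to $Z_m/(t-t_m)$, we have $\int t\,\kappa_m\,d\mu_d=t_m$. Put $\Lambda=m(m+d-2)$. The equation $(1-t^2)Z_m''-(d-1)tZ_m'+\Lambda Z_m=0$ and its derivative give
$$Z_m'(1)=\frac\Lambda{d-1},\qquad\frac{Z_m''(1)}{Z_m'(1)}=\frac{\Lambda-d+1}{d+1}.$$
With sums over the zeros $z$ of $Z_m$,
$$\frac1{1-t_m}\ge\frac{\sum(1-z)^{-2}}{\sum(1-z)^{-1}}=Z_m'(1)-\frac{Z_m''(1)}{Z_m'(1)}\ge\frac{2m^2}{d^2}.$$
Hence $\int(1-t)\kappa_m\,d\mu_d\le d^2/(2m^2)$.

Both $|Z_k|$ and $|Z_k'|$ attain their maximum on $[-1,1]$ at $1$. So $0\le1-Z_k(t)\le\frac{k(k+d-2)}{d-1}(1-t)$, which gives (i).

For (ii), the function to be estimated is bounded at $x$ by $\int\kappa_m(\langle x,x'\rangle)|h(x')-h(x)|\,dx'$. A uniform pair $(x,x')$ at angle $\alpha$ can be obtained by choosing a uniform oriented great circle, a uniform point $x$ on it, and shifting by $\alpha$. On each great circle, $h$ is a trigonometric polynomial of degree at most $2l$. By Bernstein's inequality, $h(x')-h(x)$ has $L_s$ norm at most $2l\alpha\|h\|_s$ for such a pair.

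Jensen's and Minkowski's inequalities now bound the left side of (ii) by $2l\|h\|_s\int\arccos(t)\,\kappa_m\,d\mu_d$. Since $\arccos t\le\frac\pi2\sqrt{2(1-t)}$, the last integral is at most $\pi d/(2m)$. □

### 2.3. Proof of Proposition 1.5

Let $A=A_{d,n}(f)_p$, which we may assume positive. Let $Q$ attain it, and put $f_0=f-Q$ and $H=G-[Q]$. Then
$$[f_0]=(F-G)+H,\qquad\|H\|_{p,2}\le A+\Delta.\tag{7}$$
By Hahn–Banach there is $\varphi\in L_q(\mu_d)$ with $\|\varphi\|_q=1$, $\int f_0\varphi\,d\mu_d=A$, and $\hat\varphi(k)=0$ for $k<n$.

We shall modify $[\varphi]$ so that it becomes almost orthogonal to $H$. At each scale this requires discarding the small set given by Lemma 2.1. The cutoffs will be almost decreasing from one scale to the next, so that the $L_q$ norm barely grows, even for $q=\infty$.

**Step 1. The test function.** Put $L=\lceil\pi d/\delta\rceil$, $m_0=1$ and $m_j=2^jLm_{j-1}$. Then
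$$\pi d\,m_j/m_{j+1}\le2^{-j-1}\delta.\tag{8}$$
Let $S_j=J_{m_j}$ and $\varphi_j=S_j\varphi-S_{j-1}\varphi$ for $j\ge1$. We have $S_0\varphi=0$, $\deg\varphi_j\le2m_j$ and $\|\varphi_j\|_q\le2$.

For $j\ge1$, the space $W_j=\bigoplus_{k<2m_{j+1}}V_k$ has dimension at most $2m_{j+1}w$ and contains every $S_{j+1}G_y$. Apply Lemma 2.1 to it with
$$K_j=b_jw,\qquad b_j=2^{j+1}m_{j+1}/\delta.$$
This gives a set $X_j$ of measure at least $1-2^{-j}\delta$. Define functions from $\mathbf S$ to $[0,1]$ by
$$\chi_0=1,\qquad\theta_j=\chi_{j-1}1_{X_j},\qquad\chi_j=S_{j+1}\theta_j.$$
The polynomial $\chi_{j-1}$ has degree at most $2m_j$. Positivity, (8) and Lemma 2.3(ii) with $\theta=1$ give
$$\chi_j\le S_{j+1}\chi_{j-1}\le\chi_{j-1}+2^{-j-1}\delta.\tag{9}$$
Since $S_{j+1}$ preserves integrals,
$$0\le\int\chi_{j-1}-\int\chi_j\le2^{-j}\delta.\tag{10}$$
Fix $M\ge1$. With all operators and cutoffs acting in the variable $x$, set
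$$\Psi=\sum_{j=1}^MS_{j+1}(\theta_j[\varphi_j]),\qquad\Psi_0=\sum_{j=1}^M\chi_j[\varphi_j].$$

**Step 2. Its norm and its pairing with $[f_0]$.** Apply Lemma 2.3(ii) for each fixed $y$. By (8), $\|\Psi-\Psi_0\|_q\le\delta$. Summation by parts gives
$$\Psi_0=\sum_{j=1}^M\omega_j[S_j\varphi],\qquad\omega_j=\chi_j-\chi_{j+1}\ \ (j<M),\qquad\omega_M=\chi_M.$$
We have $\sum\omega_j=\chi_1\le1$. By (9), the negative parts of the $\omega_j$ sum to at most $\delta/4$. So $\sum|\omega_j(x)|\le1+\delta$ for every $x$. For fixed $x$, each $[S_j\varphi](x,\cdot)$ has $L_q$ norm at most $1$. Hence
$$\|\Psi\|_q\le1+2\delta.\tag{11}$$

By (10), the numbers $\int\omega_j$ are nonnegative, their sum is at most $1$, and the last one is at least $1-\delta$. Also $|\int f_0\,S_j\varphi\,d\mu_d|\le A$ for each $j$. Integrating first in $y$, we obtain
$$\iint[f_0]\Psi\ge\sum_j\Big(\int\omega_j\Big)\int f_0\,S_j\varphi\,d\mu_d-\delta A\ge\int(S_Mf_0)\,\varphi\,d\mu_d-3\delta A.\tag{12}$$

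**Step 3. Its pairing with $H$.** By self-adjointness,
$$\iint H\Psi=\sum_j\iint\theta_j\,(S_{j+1}H)\,[\varphi_j].$$
Lemma 2.2 applies to $S_{j+1}H=S_{j+1}G-[S_{j+1}Q]$ and $W_j$, and $\|S_{j+1}H\|_{p,2}\le\|H\|_{p,2}$. By Lemma 2.3(i),
$$|\hat\varphi_j(k)|\le|\hat\varphi(k)|\,d(k+d)^2/m_{j-1}^2.$$
Moreover $\Gamma_k(K_j)\le b_j\Gamma_k(w)$ and $\sum_k N_k\hat\varphi(k)^2=\|\varphi\|_2^2\le1$. Therefore
$$\Big|\iint H\Psi\Big|\le\|H\|_{p,2}\;d\sum_{j\ge1}\frac{b_j}{m_{j-1}^2}\;\sup_{k\ge n}\frac{(k+d)^2\Gamma_k(w)}{\sqrt{N_k}}.$$
Since $m_{j+1}=2^{2j+1}L^2m_{j-1}$, $m_{j-1}\ge16^{j-1}$ and $L\le4d/\delta$,
$$\sum_{j\ge1}\frac{b_j}{m_{j-1}^2}=\frac{4L^2}\delta\sum_{j\ge1}\frac{8^j}{m_{j-1}}\le\frac{64L^2}\delta\le\frac{2^{10}d^2}{\delta^3}.$$
Thus
$$\Big|\iint H\Psi\Big|\le\eta\,(A+\Delta).\tag{13}$$

**Step 4. Conclusion.** Pair (7) with $\Psi$ and use (11)–(13):
$$\int(S_Mf_0)\,\varphi\,d\mu_d-3\delta A\le(1+2\delta)\Delta+\eta(A+\Delta).$$
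As $M\to\infty$, the contractions $S_M$ converge to the identity on polynomials by Lemma 2.3(i), and hence strongly on $L_p(\mu_d)$. The integral therefore tends to $A$. If $\eta\le\delta$, we get $(1-4\delta)A\le(1+3\delta)\Delta$, and so $\Delta\ge(1-7\delta)A$. □

## 3. Upper bounds

### 3.1. Proof of Proposition 1.3(i)

Obtaining monomials from finite differences of $\sigma$ is classical [14]. Here we use the powers of a discrete Laplacian. This amounts to writing $|z|^{2k}$ as a combination of powers of linear forms, a problem studied in [6]. The counting is akin to the use of symmetric powers in [7].

Let $v_0,\dots,v_d$ be the vertices of a centred regular simplex in $\mathbf R^d$, scaled so that $\sum_i\langle v_i,z\rangle^2=2|z|^2$. Put $\nu=\sum_i\delta_{v_i}-(d+1)\delta_0$. Then $\int e^{\langle a,z\rangle}d\nu(a)=|z|^2+O(|z|^3)$, so
$$\int e^{\langle a,z\rangle}d\nu^{*k}(a)=|z|^{2k}+O(|z|^{2k+1}).$$
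Thus the moments of $\nu^{*k}$ of order less than $2k$ vanish, and $\int\langle a,z\rangle^{2k}d\nu^{*k}(a)=(2k)!\,|z|^{2k}$.

There is an interval on which $\sigma^{(2n)}$ does not vanish. By Rolle's theorem, the lower derivatives have finitely many zeros there. Choose $b$ in it with $\sigma^{(2k)}(b)\ne0$ for $1\le k\le n$. Taylor's formula gives
$$h^{-2k}\int\sigma(b+h\langle a,z\rangle)\,d\nu^{*k}(a)\longrightarrow\sigma^{(2k)}(b)|z|^{2k}\qquad(h\to0),$$
uniformly for $|z|\le2$.

All the measures $\nu^{*k}$ with $k\le n$ are supported on $\{\sum\alpha_iv_i:\alpha\in\mathbf N^{d+1},\ |\alpha|\le n\}$, which has at most $\binom{n+d+1}n$ points. Take $z=x+y$, so that $|z|^2=2+2\langle x,y\rangle$. It follows that $[Q]$ is a uniform limit of networks of that width whenever $\deg Q\le n$. Finally,
$$\binom{n+d+1}n=\binom{n+d-2}n\prod_{i=d-1}^{d+1}\Big(1+\frac ni\Big)\le\Big(1+\frac n{d-1}\Big)^3N_n.\qquad\square$$

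### 3.2. Proof of Proposition 1.3(ii)

We use Maurey's sampling argument. Let $s\ge2$, and let $Y$ be a random function with $\mathbf E|Y(x,y)|^s\le B^s$ for all $x,y$. By the Marcinkiewicz–Zygmund inequality and Fubini's theorem, some average of $r$ realizations of $Y$ is within $C_sBr^{-1/2}$ of $\mathbf EY$ in $L_s$.

Let $Q$ attain $A_{d,n+1}(f)_p$, so that $\|Q\|_1\le2\|f\|_p$. Put $a=\frac12\sqrt{n/d}$. On $[-a,a]$ the density of $\mu_d$ is at least $c\sqrt d\,e^{-n}$, so $\int_{-1}^1|Q(at)|\,dt\le C^n\|f\|_p$. Expanding in Legendre polynomials shows that all coefficients of $Q(at)$ are at most $C^n\|f\|_p$ in absolute value. By (3), $a^{-n}\le2^n\sqrt{N_n}$. Hence
$$Q(t)=\sum_{i=0}^n\alpha_i(1+t)^i,\qquad\sum_i|\alpha_i|\le C^n\sqrt{N_n}\,\|f\|_p.$$

Let $\xi$ be a standard Gaussian vector in $\mathbf R^d$, and let $b$ be an independent exponential variable of mean $1$. The variable $\zeta=\langle\xi,x+y\rangle/\sqrt2$ is Gaussian with variance $1+\langle x,y\rangle\le2$. For $i\ge1$,
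$$(2i-1)!!\,(1+\langle x,y\rangle)^i=2\,\mathbf E\zeta_+^{2i}=4i(2i-1)\,\mathbf E\big[e^bb^{2i-2}(\zeta-b)_+\big].$$
So $[Q]=\alpha_0+\mathbf EY$, where $Y$ is a multiple, depending on $b$, of the single ReLU neuron $(\zeta-b)_+$. This neuron vanishes unless $b\le\zeta$. Therefore
$$|Y|\le\sum_{i\ge1}|\alpha_i|\,\frac{8i^2e^{|\zeta|}|\zeta|^{2i-1}}{(2i-1)!!}.$$
Take $s=\max(p,2)$. The Gaussian moment bounds and $(2i-1)!!\ge(i/e)^i$ allow $B=C_p^n\sqrt{N_n}\|f\|_p$. Sampling completes the proof. □

**Remark 3.1.** The exponent $2/p$ in Theorem 1.1(c) is optimal. Fix $d$ and $p\ge2$, and let $f(t)=e^{-\lambda(1+t)}$ with $\lambda=Kn^2$. Since $F=\mathbf E\cos(\sqrt\lambda\langle\xi,x+y\rangle)$, sampling gives cosine networks of width $r$ with error at most $C_pr^{-1/2}$.

On the other hand, $\|f\|_p\le C_{d,p}\lambda^{-(d-1)/(2p)}$. Let $Q$ attain $A_{d,n}(f)_p$, so that $\|Q\|_p\le2\|f\|_p$. Nikolskii's inequality $\|Q\|_\infty\le C_{d,p}n^{(d-1)/p}\|Q\|_p$ (see [2]) gives $\|Q\|_\infty\le1/4$ once $K$ is large in terms of $d$ and $p$. But $f\ge1/2$ on a set whose measure is of order $\lambda^{-(d-1)/2}$. Hence $A_{d,n}(f)_p\ge c_{d,p}n^{-(d-1)/p}$.

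Width $C_{d,p}n^{2(d-1)/p}$ therefore suffices for an error below $\frac12A_{d,n}(f)_p$. Now $N_{d,n}$ is of order $n^{d-2}$ as $n\to\infty$, and $d$ may be taken arbitrarily large. So (c) fails with any exponent larger than $2/p$, even if $(n+d)^{-2}$ is replaced by another fixed power of $n+d$.
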